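# Stability Thresholds and Approximate Equilibria in Single-Peaked Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-peaked Resource Selection Game, agents of two types choose among the resources accessible to them, and each would like its own type to form a fraction $\Lambda$ of the users. Zeiler determined which peaks guarantee stability for impact-aware agents on binary trees, and for impact-blind agents with linear utilities on arbitrary graphs. We strengthen both results. Let $\Delta\ge3$ bound the degrees of the resources.

In the impact-aware setting we pass from binary trees to all forests. For $\Delta\ge4$, improving moves converge on every forest if and only if $\Lambda\le(\Delta-2)/(\Delta^2-2\Delta-2)$ or $(\Delta,\Lambda)=(4,2/5)$. In every other case some tree has no equilibrium. On arbitrary graphs with a linear utility function $p$, we determine the best guaranteed approximation factor for every peak: it is $\max_{2\le m\le\Delta}p(1/m)/p(1/\Delta)$. For every smaller factor, deciding existence is NP-complete.

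In the impact-blind setting, for every utility function of the model, convergence takes polynomially many moves at or above Zeiler's threshold, and deciding existence is NP-complete below it. For concave utilities, a $2$-approximate impact-blind equilibrium nevertheless exists on every graph and for every peak. This constant cannot be lowered below $3/2$.

# 1 Introduction

When people share a facility, the composition of its users often matters as much as their number. A family choosing among nearby schools may want its own group to be represented without wanting a school attended by that group alone. Its choice changes the composition that other families see, so it is not clear that the choices ever settle.

Zeiler [Zei25] modeled this situation by a Resource Selection Game with two types of agents and single-peaked utilities. His results identify peaks for which stability is guaranteed. On arbitrary graphs, however, these peaks tend to $0$ or $1$ as the resources grow, and his guarantee for trees covers only degree three. We ask how far the guarantee for trees extends, and how much stability is left at the remaining peaks.

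## 1.1 Related Work

In Congestion Games [Ros73], the value of a resource depends on the number of its users. Gadea Harder et al. [Gad+23] let it depend on the fraction of same-type users, following Schelling's model of segregation [Sch71]. They introduced impact-blind and impact-aware agents and studied exact and approximate equilibria for monotone utilities.

Preferences over type fractions also define Hedonic Diversity Games [BEI19]. There, deciding the existence of a Nash stable outcome is NP-complete when agents have individual preferences [BE20]. Single-peaked utilities have been studied in Schelling Games as well [Bil+22, Fri+23].

Closest to this paper is [Zei25], whose model we use and whose results we list in Section 1.3. More recently, Alimi et al. [Ali+26] showed that a log-multinomial potential gives polynomial convergence for impact-aware agents who all maximize, or all minimize, their same-type fraction. Their theorem settles the case of very small peaks left open in [Zei25], and we do not claim that case as ours. They also show that their potential does not extend to non-monotone utilities. We use it as a tool, and our impact-aware results go beyond the monotone range.

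## 1.2 Model

The game is played on a bipartite graph $G=(Q\cup A,E)$ with $k$ resources $Q$ and $n$ agents $A$. Every agent is red or blue and has at least one neighbor. An agent with exactly one neighbor is *fixed*. Throughout, $\Delta\ge3$ is an upper bound on the degrees of the resources. The degrees of the agents are unrestricted.

A *profile* assigns each agent to an adjacent resource. The *state* of a resource $q$ is the pair $(r_q,b_q)$ of its numbers of red and blue users. We call $q$ *mixed* if both numbers are positive. The *share* of an agent is the fraction of users of its resource, itself included, that have its color. All shares lie in
$$F_\Delta=\{i/j: 1\le i\le j\le\Delta\}.$$

**Definition 1.1 (Utility).** An agent with share $x$ has utility $p(x)$. The function $p$ has a peak $\Lambda\in(0,1)$, is strictly increasing on $[0,\Lambda]$, and satisfies $p(0)=0$ and $p(x)=p\big(\frac{\Lambda(1-x)}{1-\Lambda}\big)$ for $x>\Lambda$. Thus $p(x)=p(\Lambda h(x))$, where
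$$h(x)=\min\Big\{\frac x\Lambda,\frac{1-x}{1-\Lambda}\Big\}.$$
We call $p$ *linear* if it is a positive multiple of $h$, and *concave* if it is concave on $[0,1]$.

An agent has positive utility exactly when its resource is mixed.

**Definition 1.2 (Equilibria).** Let $\beta\ge1$, and let an agent with share $x$ move to another adjacent resource $q$.

- The move is *impact-aware $\beta$-improving* if $p(y)>\beta p(x)$, where $y$ is the agent's share after the move.
- It is *impact-blind $\beta$-improving* if $q$ is nonempty and $p(y)>\beta p(x)$, where $y$ is the fraction of the agent's color at $q$ before the move. We say that the agent *sees* $p(y)$ at $q$.

A profile without such moves is a *$\beta$-IAE* or a *$\beta$-IBE*, respectively. We omit $\beta$ when it is $1$. The *IA-FIP* or *IB-FIP* holds if every sequence of improving moves of the respective kind is finite.

In all NP-completeness statements, $\Delta$, $p$ and $\beta$ are fixed and the colored graph is the input. Membership in NP is then immediate, because checking a profile requires only a fixed finite table of comparisons.

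## 1.3 Our Contribution

For $d\ge3$, let
$$L_d=\frac{d(d-2)}{d^2-d-1},\qquad U_d=\frac{d-1}{d^2-d-1}.$$
These are the thresholds of [Zei25]. We add
$$T_3=\frac12,\qquad T_d=\frac{d-2}{d^2-2d-2}\ \ (d\ge4),\qquad \alpha(p,d)=\max_{2\le m\le d}\frac{p(1/m)}{p(1/d)}\ \ (d\ge2).$$

| Setting | Previously known | This paper |
|---|---|---|
| Impact-blind, arbitrary graphs | FIP for linear $p$ if $\Lambda\ge L_\Delta$; otherwise an IBE may not exist [Zei25] | For every $p$: polynomial convergence if $\Lambda\ge L_\Delta$, and NP-completeness otherwise (Theorem 3.3). For concave $p$: a $2$-IBE always exists (Theorem 3.5) |
| Impact-aware, forests | FIP on all binary trees iff $\Lambda\le1/2$ [Zei25] | For every $p$: FIP on all forests iff $\Lambda\le T_\Delta$ or $(\Delta,\Lambda)=(4,2/5)$ (Theorem 3.9) |
| Impact-aware, arbitrary graphs | FIP if $\Lambda\le U_\Delta$, by [Ali+26]; otherwise an IAE may not exist, for $\Delta\ge4$ [Zei25] | For linear $p$: a $\beta$-IAE always exists if $\beta\ge\alpha(p,\Delta)$, and existence is NP-complete otherwise (Theorem 3.13) |

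We have $\alpha(p,\Delta)=1$ exactly when $\Lambda\le U_\Delta$. The last row therefore extends the known threshold to an exact answer for every peak. For linear $p$, the factor equals $\Delta/2$ if $\Lambda\ge1/2$, and $\Delta/m$ if $\Lambda=1/m$ for an integer $2\le m\le\Delta$.

For linear utilities with a fixed peak, the best impact-aware factor thus grows linearly in $\Delta$, while the best impact-blind factor is at most $2$. We do not determine the latter exactly.

# 2 Preliminaries

We first recall how the peak orders two shares. This is [Zei25, Lemma 2.1] with the case of equality included.

**Lemma 2.1.** For $0<x<y<1$, the difference $p(y)-p(x)$ has the same sign as $\Lambda-\frac{x}{1-y+x}$.

*Proof.* The number $x/(1-y+x)$ lies in $(x,y)$. If $\Lambda\notin(x,y)$, the claim follows from monotonicity. Otherwise, compare $h(x)=x/\Lambda$ with $h(y)=(1-y)/(1-\Lambda)$. ∎

The three smallest elements of $F_\Delta$ are $\frac1\Delta<\frac1{\Delta-1}<f$, where $f=\frac23$ for $\Delta=3$ and $f=\frac1{\Delta-2}$ otherwise. The two largest elements below $1$ are $\frac{\Delta-2}{\Delta-1}$ and $\frac{\Delta-1}\Delta$. Lemma 2.1 gives
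$$\begin{aligned}
\Lambda\ge L_d&\iff p\big(\tfrac{d-1}d\big)\ge p\big(\tfrac{d-2}{d-1}\big),\\
\Lambda\le U_d&\iff p\big(\tfrac1d\big)\ge p\big(\tfrac1{d-1}\big),\\
\Lambda\le T_\Delta&\iff p\big(\tfrac1\Delta\big)\ge p(f),
\end{aligned}$$
with equality on one side exactly when there is equality on the other. In particular, $p$ is nondecreasing on $F_\Delta\setminus\{1\}$ if $\Lambda\ge L_\Delta$, and nonincreasing on $F_\Delta$ if $\Lambda\le U_\Delta$.

Next we state the potential of Alimi et al. [Ali+26] in multiplicative form:
$$\Phi=\prod_{q\in Q}\binom{r_q+b_q}{r_q}\in[1,2^n].$$
The following lemma is their counting argument, with an allowance for exceptional moves.

**Lemma 2.2.** A move from share $x$ to share $y$ multiplies $\Phi$ by $x/y$. If all but $J$ moves of a sequence strictly lower the mover's share, the sequence has at most $J+\Delta^2(n+J\log_2\Delta)$ moves. The same holds with "raise" in place of "lower".

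*Proof.* Adding an agent whose share becomes $y$ multiplies the binomial coefficient of its resource by $1/y$. This proves the first claim. For $x>y$ in $F_\Delta$, the ratio $x/y$ has denominator at most $\Delta^2$, so
$$2^{1/\Delta^2}\le1+\Delta^{-2}\le x/y\le\Delta.\tag{1}$$
The bounds follow from $0\le\log_2\Phi\le n$. ∎

Our reductions start from satisfiability for formulas with at most three literals per clause in which every literal occurs at most twice. This problem is NP-complete: Tovey [Tov84] proves hardness with at most three occurrences per variable, and variables occurring with only one sign can be eliminated.

In each reduction, a variable $X$ is represented by two *literal resources* $q_X,q_{\neg X}$ and a *variable agent* adjacent to exactly these two, similarly to [Gad+23, Theorem 1]. A profile *makes a literal $\ell$ true* if the variable agent is at $q_\ell$.

# 3 Main Results

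We begin with impact-blind agents and then turn to impact-aware agents. In each setting we treat exact equilibria before approximate ones.

## 3.1 Impact-Blind Equilibria

Improving moves depend only on how $p$ orders the shares, so linearity is not needed in [Zei25, Theorem 3.5]. The following proof also bounds the number of moves.

**Lemma 3.1.** If $\Lambda\ge L_\Delta$, every sequence of impact-blind improving moves has length $O(|E|\Delta^2\log\Delta)$.

*Proof.* The target of an improving move is mixed. Hence, as observed in [Zei25], a resource that is not mixed is never entered again. At most $|E|$ moves therefore start at resources that are not mixed.

In any other move, both the mover's share and the fraction it sees lie in $F_\Delta\setminus\{1\}$, where $p$ is nondecreasing. The fraction it sees thus exceeds its share, and its new share is larger still. Apply Lemma 2.2 with $J\le|E|$ and $n\le|E|$. ∎

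Below the threshold, we use the instance without an equilibrium from [Zei25, Theorem 3.6] to enforce clauses.

**Lemma 3.2.** If $\Lambda<L_\Delta$, deciding whether an IBE exists is NP-hard.

*Proof.* Let $d\ge3$ be minimal with $\Lambda<L_d$, and put $\theta=p(\frac{d-2}{d-1})$. Then $d\le\Delta$ and $p(\frac{d-1}d)<\theta$. All resources below have degree at most $d$.

Each clause $C$ receives a blue *clause agent* $c_C$ and two *traps*. A trap is a resource adjacent to $c_C$, one fixed red agent and $d-2$ fixed blue agents. The clause agent sees $\theta$ at any trap it does not occupy. In an IBE it therefore has utility at least $\theta$, and in particular it is not in a trap.

**Case 1: $d\ge4$.** Variable agents are red. For each occurrence of a literal $\ell$ in a clause $C$, add a resource $o_{C,\ell}$ and a blue *guard* adjacent to $o_{C,\ell}$ and $q_\ell$. The other neighbors of $o_{C,\ell}$ are $c_C$, one fixed red agent and $d-3$ fixed blue agents. Add fixed blue agents to each $q_\ell$ until it has exactly $d-2$ blue neighbors. This is possible because it has at most two guards.

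In an IBE, $c_C$ occupies some $o_{C,\ell}$. The guard is absent, since otherwise $c_C$ would have share $(d-1)/d$. So the guard is at $q_\ell$ and sees $\theta>0$. Hence $q_\ell$ is mixed, which means that $\ell$ is true. The formula is satisfied.

Conversely, place the variable agents according to a satisfying assignment. Put guards of true literals at their literal resources, and all other guards at their resources $o_{C,\ell}$. Put each $c_C$ at $o_{C,\ell}$ for a true literal $\ell$.

All guards and clause agents now have utility $\theta$. Every mixed resource has blue fraction $\frac{d-2}{d-1}$ or $\frac{d-3}{d-2}$. As $\Lambda\ge L_{d-1}$, no blue agent sees more than $\theta$. The alternative of a variable agent is not mixed. The profile is an IBE.

**Case 2: $d=3$.** Here $\theta=p(1/2)>p(2/3)$. Replace each clause by four copies, each with its own clause agent and traps. Variable agents are blue. Each literal $\ell$ has a single red guard $w_\ell$, adjacent to $q_\ell$. For every copy $C$ and every $\ell\in C$, add a resource $o_{C,\ell}$ adjacent to $c_C$, $w_\ell$ and one fixed red agent.

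In an IBE, the four agents of an original clause occupy four different resources $o_{C,\ell}$. At most three of these contain a guard. So for some literal $\ell$ of the clause, $w_\ell$ sees a resource in state $(1,1)$ and must have utility at least $\theta$. At a resource $o_{C',\ell}$ its share would be $2/3$ or $1$. It is therefore at $q_\ell$ together with the variable agent, and $\ell$ is true.

Conversely, place the variable agents according to a satisfying assignment. Put each $w_\ell$ at $q_\ell$, and each $c_C$ at $o_{C,\ell}$ for a true literal $\ell$. As all degrees are at most three, no agent sees more than $\theta$. Variable agents, clause agents and guards of true literals have utility $\theta$. Guards of false literals have no mixed neighbor. The profile is an IBE. ∎

Together, the two lemmas give a dichotomy.

**Theorem 3.3.** Let $\Delta\ge3$ and let $p$ be any function as in Definition 1.1. If $\Lambda\ge L_\Delta$, impact-blind improving moves reach an IBE within $O(|E|\Delta^2\log\Delta)$ steps. If $\Lambda<L_\Delta$, deciding whether an IBE exists is NP-complete.

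We now show that concave utilities always allow approximate stability. We first assume that every resource has fixed agents of both colors, and we round a fractional equilibrium. Fixed-point arguments of this general kind are known for nonatomic and anonymous games [Sch73, DP07]. To control the multiplicative error, we let agents respond to estimates that are within $1/2$ of every possible rounding.

**Lemma 3.4.** Let $p$ be concave and let $t\ge1$ be an integer. If every resource has at least $t$ fixed agents of each color, a $(1+1/t)$-IBE exists.

*Proof.* A *fractional profile* $\xi$ gives each agent a probability distribution over its neighbors. The *load* of a color at a resource is the total mass that agents of this color put on it. All loads lie in $[t,n]$. For $\lambda\in[t,n]$, define
$$I(\lambda)=\big\{c\in[t+\tfrac12,n+\tfrac12]:\ |c-\lfloor\lambda\rfloor|\le\tfrac12,\ |c-\lceil\lambda\rceil|\le\tfrac12\big\}.$$
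If $\lambda$ is not an integer, this is the single point $\lfloor\lambda\rfloor+\frac12$. Otherwise it is $[\lambda-\frac12,\lambda+\frac12]\cap[t+\frac12,\infty)$. Thus $I$ has nonempty convex values and a closed graph.

Consider the compact convex set of pairs $(\xi,c)$, where $c$ assigns an *estimate* in $[t+\frac12,n+\frac12]$ to each color at each resource. The *estimated fraction* of a color at a resource is its estimate divided by the sum of the two estimates there. Map $(\xi,c)$ to the set of pairs $(\xi',c')$ such that

1. in $\xi'$, each agent uses only neighbors that maximize $p$ of its color's estimated fraction under $c$;
2. each estimate in $c'$ lies in $I(\lambda)$, where $\lambda$ is the corresponding load under $\xi$.

These sets are nonempty and convex. The correspondence has a closed graph, since a concave function is continuous on $(0,1)$. By Kakutani's theorem [Kak41], it has a fixed point $(\xi,c)$.

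For each color, $\xi$ is a flow sending one unit from every agent of that color to the resources. By the integrality theorem for flows with integer lower and upper bounds, there is a profile $s$ in which every agent uses a resource in its support and every load is rounded up or down. In $s$, each number of users of a color is therefore within $1/2$ of its estimate.

Fix a resource and a color. Let $c_1$ be the estimate of this color and $c_2$ that of the other. Let $y=c_1/(c_1+c_2)$, and let $x$ be the actual fraction of the color in $s$. Then
$$\frac{c_1-1/2}{c_1+c_2}\le x\le\frac{c_1+1/2}{c_1+c_2}.$$
With $\varepsilon=1/(2t+1)$, this gives $x/y\in[1-\varepsilon,1+\varepsilon]$. Exchanging the colors gives the same bounds for $(1-x)/(1-y)$.

Since $p$ is concave and $p(0)=p(1)=0$, the function $p(u)/u$ is nonincreasing and $p(u)/(1-u)$ is nondecreasing. Hence $p(x)/p(y)$ lies between $x/y$ and $(1-x)/(1-y)$, and
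$$(1-\varepsilon)p(y)\le p(x)\le(1+\varepsilon)p(y).$$
Every agent's resource maximizes $p(y)$ among its neighbors. So no agent sees more than $\frac{1+\varepsilon}{1-\varepsilon}=1+\frac1t$ times its utility. ∎

An extremal choice removes the assumption on fixed agents.

**Theorem 3.5.** For every graph, every $\Lambda\in(0,1)$ and every concave $p$, a $2$-IBE exists. The statement is false if $2$ is replaced by any number below $3/2$.

*Proof.* Choose a profile $s^0$ with as few mixed resources as possible. Let $S$ be its set of mixed resources, and let $A'$ be the set of agents with a neighbor in $S$. If $S$ is empty, $s^0$ is an IBE.

Otherwise, call a profile *admissible* if it assigns $A'$ to $S$ and agrees with $s^0$ on all other agents. In an admissible profile, a resource outside $S$ has a subset of its users under $s^0$, so it is not mixed. By minimality, every resource of $S$ is mixed in every admissible profile.

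It follows that each $q\in S$ has a red neighbor with no other neighbor in $S$. Otherwise, some admissible profile would keep all red agents away from $q$. The same holds for blue. So Lemma 3.4 applies with $t=1$ to the subgraph induced by $S\cup A'$.

Extend the resulting $2$-IBE to an admissible profile. No move to a resource outside $S$ is improving, and agents outside $A'$ have no neighbor in $S$. The extension is a $2$-IBE of $G$.

For the lower bound, take a linear $p$ with $\Lambda\le1/2$ and the instance of [Zei25, Lemma 3.1]. One agent chooses between two resources, each with one fixed agent of each color. It always has utility $p(2/3)$ and sees $p(1/2)=\frac32p(2/3)$. ∎

## 3.2 Impact-Aware Equilibria

We start with forests. We change one value of the potential so that no improving move decreases it. Acyclicity then limits the moves that leave it unchanged. The induction from the leaves is a quantitative form of the one in [Zei25, Theorem 3.12].

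**Lemma 3.6.** If $G$ is a forest and $\Lambda\le T_\Delta$, every sequence of impact-aware improving moves has length $O((n+k)^2\Delta^2)$.

*Proof.* If $\Lambda\le U_\Delta$, every improving move lowers the share, and Lemma 2.2 applies. So let $U_\Delta<\Lambda\le T_\Delta$. Then
$$p\big(\tfrac1{\Delta-1}\big)>p\big(\tfrac1\Delta\big)\ge p(f),\tag{2}$$
and $p$ is strictly decreasing on $[f,1]$.

Define $\Psi$ like $\Phi$, except that a resource in state $(\Delta-1,1)$ or $(1,\Delta-1)$ contributes the factor $\Delta-1$ instead of $\Delta$. Adding an agent whose share becomes $x$ multiplies the factor of its resource by $g(x)$, where
$$g\big(\tfrac1\Delta\big)=\Delta-1,\qquad g\big(\tfrac{\Delta-1}\Delta\big)=1,\qquad g(x)=1/x\ \text{ otherwise}.$$
A move from share $x$ to share $y$ thus multiplies $\Psi$ by $g(y)/g(x)$. By (2), this ratio is at least $1$ for every improving move. It equals $1$ only for the *neutral* moves
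$$\tfrac1\Delta\to\tfrac1{\Delta-1}\qquad\text{and}\qquad1\to\tfrac{\Delta-1}\Delta.$$
All values of $g$ are reciprocals of elements of $F_\Delta$, and $1\le\Psi\le2^n$. By (1), at most $n\Delta^2$ moves are not neutral. Note also that no share is both the start of a neutral move and the end of one.

Fix a finite improving sequence, and root each component of $G$ at a resource. A move *uses* the edge $\{a,q\}$ if $a$ enters or leaves $q$ in that move. Let $N(e)$ count the moves using $e$, and let $N^*(e)$ count those that are not neutral. The *child edges* of $e$ are the other edges at its lower endpoint.

If the lower endpoint of $e$ is an agent, every move using $e$ also uses a child edge. Hence
$$N(e)\le\sum_{e'\text{ child of }e}N(e').$$

Suppose instead that $e=\{a,q\}$ has the resource $q$ as its lower endpoint. Consider two consecutive uses of $e$ with no use of a child edge between them. One is an entry and the other an exit, and the other users of $q$ are the same at both times. The share at which the entry ends is therefore the share at which the exit starts. So the two moves are not both neutral, and
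$$N(e)\le1+2N^*(e)+\sum_{e'\text{ child of }e}N(e').$$

Every move uses two edges, so $\sum_eN^*(e)\le2n\Delta^2$. Expanding the two inequalities down to the leaves gives $N(e)\le k+4n\Delta^2$ for every edge. The claim follows from $|E|<n+k$. ∎

One isolated peak above the threshold is stable as well.

**Lemma 3.7.** If $G$ is a forest, $\Delta=4$ and $\Lambda=2/5$, the IA-FIP holds.

*Proof.* Evaluating $h$ gives
$$p(\tfrac12)=p(\tfrac13)>p(\tfrac14)>p(\tfrac23)>p(\tfrac34)>p(1).$$
Let $\mu(q)=\min\{r_q,b_q\}$. A departure lowers $\mu(q)$ exactly when the old share is at most $1/2$. An arrival raises it exactly when the new share is at most $1/2$. Hence no improving move decreases $\sum_q\mu(q)$.

Suppose there is a cycle of improving moves. The sum is constant along it, so each move is of one of two kinds:

- an *escape* from share $1/4$ to share $1/3$ or $1/2$, which changes $\mu$ at both resources;
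- one of $1\to\frac34$, $1\to\frac23$ and $\frac34\to\frac23$, which changes $\mu$ at neither.

Moves of the second kind increase $\Phi$, so the cycle contains an escape. The set $Q'$ of resources at which $\mu$ is not constant along the cycle is therefore nonempty.

Let $q\in Q'$. At some point an agent $a$, say blue, escapes from $q$ in state $(3,1)$. Its target lies in $Q'$ too. Since $q$ has degree at most four, the cycle creates the state $(3,1)$ by an arrival. No move of the cycle ends at share $1/4$. So the arriving agent $a'$ is red, and it comes from a resource $q'\ne q$ at which it had share $1$. Elsewhere in the cycle $a'$ returns to $q'$ by an improving move, after which $q'$ is mixed. Hence $q'\in Q'$.

Every $q\in Q'$ thus has two distinct neighbors that each have another neighbor in $Q'$. These resources and agents span a subgraph of minimum degree at least two, which is impossible in a forest. ∎

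All remaining peaks admit counterexamples.

**Lemma 3.8.** If $\Lambda>T_\Delta$ and $(\Delta,\Lambda)\ne(4,2/5)$, some tree with resource degrees at most $\Delta$ has no IAE.

*Proof.* For $z\in F_\Delta$, a *$z$-outlet* of an agent is a resource whose other neighbors are fixed and chosen so that the agent has share $z$ there. We use two trees. The second generalizes the one in [Zei25, Lemma 3.14].

**Tree A** requires some $z\in F_\Delta$ with $p(\frac1\Delta)<p(z)<p(\frac1{\Delta-1})$. Take resources $q_1,q_2$, each with $\Delta-2$ fixed red agents, and a red agent $a$ adjacent to both. For $i=1,2$, add a blue agent $a_i$ adjacent to $q_i$ and to its own $z$-outlet. Suppose that $a$ is at $q_1$ in an IAE. Then $a_1$ is at its outlet and $a_2$ is at $q_2$. So $a$ has utility $0$ and gains by moving. By symmetry, there is no IAE.

**Tree B** requires some $3\le d\le\Delta$ with $\Lambda>U_d$, and some $z\in F_\Delta$ with $0<p(z)<p(\frac{d-1}d)$. Take resources $q_1,q_2$, each with $d-2$ fixed red agents, and a blue agent $a$ adjacent to both. For $i=1,2$, add a red agent $a_i$ adjacent to $q_i$ and to its own $z$-outlet. Suppose that $a$ is at $q_1$ in an IAE. Then $a_1$ is at $q_1$ and $a_2$ is at its outlet. So $a$ can improve from share $1/d$ to share $1/(d-1)$. Again there is no IAE.

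It remains to check that one of the trees is always available.

- If $\Delta=3$, then $\Lambda>1/2$. Use Tree B with $d=3$ and $z=1/3$.
- If $\Delta\ge4$ and $\Lambda>U_{\Delta-1}$, use Tree B with $d=\Delta-1$. Let $z$ be an element of $\{\frac1\Delta,\frac{\Delta-1}\Delta\}$ of least utility. This works because $\frac{d-1}d$ lies strictly between these two shares.
- If $\Delta\ge4$ and $T_\Delta<\Lambda<U_{\Delta-1}$, use Tree A with $z=\frac1{\Delta-2}$.
- Let $\Delta\ge5$ and $\Lambda=U_{\Delta-1}$. Put $H=h(\frac1{\Delta-1})=h(\frac1{\Delta-2})$, so that $h(\frac1\Delta)=(1-\frac1\Delta)H$. For $\Delta=5$, take $z=\frac25$, which has $h(z)=\frac9{10}H$. For $\Delta\ge6$, take $z=\frac1{\Delta-3}$, which has $h(z)=\big(1-\frac1{(\Delta-3)^2}\big)H$. In both cases $h(\frac1\Delta)<h(z)<H$, so Tree A applies.

The only case left is $\Delta=4$ with $\Lambda=U_3=2/5$, which was excluded. ∎

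Lemmas 3.6–3.8 give the full classification for forests. Its case $\Delta=3$ contains [Zei25, Theorem 3.13].

**Theorem 3.9.** Let $\Delta\ge3$ and let $p$ be any function as in Definition 1.1. The following are equivalent:

1. The IA-FIP holds on every forest with resource degrees at most $\Delta$.
2. Every tree with resource degrees at most $\Delta$ has an IAE.
3. $\Lambda\le T_\Delta$ or $(\Delta,\Lambda)=(4,2/5)$.

We turn to arbitrary graphs and begin with the lower bound on the approximation factor. Its gadget extends the instance of [Zei25, Theorem 3.16] from one pursuing agent to several.

**Lemma 3.10.** For every $p$ and every $1\le\beta<\alpha(p,\Delta)$, some instance has no $\beta$-IAE, and deciding whether a $\beta$-IAE exists is NP-hard.

*Proof.* Let $d$ be minimal with $\alpha(p,d)>\beta$. Since $\alpha(p,2)=1$, we have $3\le d\le\Delta$. Choose $2\le m<d$ with $p(1/m)>\beta p(1/d)$. By minimality,
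$$p(1/m)\le\beta\,p(1/(d-1)).\tag{3}$$

The gadget has two resources, each with $m-1$ fixed red agents. One blue *evader* and $d-m$ red *chasers* are adjacent to both.

Whenever all these agents are inside the gadget, one of them has a $\beta$-improving move. A chaser who is not with the evader has utility $0$ and can obtain positive utility. If all chasers are with the evader, the evader can move from share $1/d$ to share $1/m$. So the gadget alone has no $\beta$-IAE.

For the reduction, give each clause its own gadget and designate a *clause agent* in it. This is one of the chasers if $\Lambda\le3/5$, and the evader otherwise. Join the clause agent to the literal resources of its clause. Variable agents have the color opposite to the clause agents. Literal resources then have degree at most three.

In a $\beta$-IAE, each clause agent is at a literal resource. It could obtain positive utility in its gadget, so this literal resource is mixed and the literal is true. The formula is satisfied.

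Conversely, place the variable agents according to a satisfying assignment, and restrict the clause agents to the resources of their true literals. A clause agent receives $p(1/2)$ if it is the only one at its resource, and $p(2/3)$ otherwise. This is a congestion game, so it has a pure equilibrium [Ros73]. Choose one. In each gadget, put all remaining non-fixed agents at the first resource.

The resources of false literals are empty, so nobody gains by entering them. It remains to check moves into or within a gadget.

- Let $\Lambda\le3/5$. Then $p(1/2)\ge p(2/3)\ge p(\frac{d-1}d)$, so no clause agent gains by entering its gadget. The evader has share $1/(d-1)$ and has no $\beta$-improving move by (3). The other chasers would obtain $0$ by moving.
- Let $\Lambda>3/5$. The gadgets contain only red agents, so no chaser can gain. A clause agent entering its gadget would have share at most $1/2$, and hence utility at most $p(1/2)\le p(2/3)$.

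The profile is a $\beta$-IAE. ∎

We prove the matching upper bound for linear $p$ in two parts. Scaling $p$ changes nothing, so we take $p=h$ and write $\alpha=\alpha(h,\Delta)$.

**Lemma 3.11.** Let $p=h$ and $\Lambda\le1/2$. Every sequence of impact-aware $\alpha$-improving moves has length $O(n\Delta^2\log\Delta)$.

*Proof.* By Lemma 2.2, it suffices to show that at most $n$ moves raise the mover's share. Consider such a move, from $x$ to $y>x$. It is improving, so $x<\Lambda$. Therefore
$$h(y)>\alpha h(x)\ge\alpha h(1/\Delta)=\max_{2\le m\le\Delta}h(1/m).$$
In particular, $y$ is not a unit fraction, and the target has at least two agents of the mover's color after the move.

Let $j$ be the integer with $\frac1{j+1}<y<\frac1j$. The target then has more than $2j$ users, so $\Delta\ge2j+1$. As $h(y)$ exceeds both $h(\frac1{j+1})$ and $h(\frac1j)$, we have $\frac1{j+1}<\Lambda<\frac1j$. Together with $\Lambda\le1/2$, this gives
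$$j\ge2,\qquad y<\frac12,\qquad\alpha\ge\frac{h(1/(j+1))}{h(1/\Delta)}=\frac\Delta{j+1}.$$
Every $w\in[2/\Delta,1/2]$ now satisfies
$$h(w)\ge\min\Big\{\frac{2j}\Delta,\frac{j+1}{2j}\Big\}\ge\frac{j+1}\Delta\ge\frac1\alpha.$$
Since $h\le1$, an agent with such a share has no $\alpha$-improving move. This conclusion involves only $\Lambda$ and $\Delta$. So if the sequence contains any share-raising move, the conclusion holds throughout the sequence.

Consider
$$M=\sum_{q\in Q}\max\{\min\{r_q,b_q\}-1,\,0\}\in[0,n].$$
A term of $M$ decreases only when an agent with share in $[2/\Delta,1/2]$ leaves, which never happens. Each share-raising move increases $M$, because afterwards the mover's color is a minority of at least two agents at the target. There are thus at most $n$ such moves. ∎

For larger peaks we construct the profile directly. A *kernel* of a digraph is an independent set $K$ such that every vertex outside $K$ has an arc into $K$. Every bipartite digraph has one [Ric53], and it can be found as follows. While some vertex has no outgoing arc, add it to $K$ and delete it together with its in-neighbors. When no such vertex is left, add all remaining vertices of one side.

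**Lemma 3.12.** Let $p=h$ and $\Lambda>1/2$. An $\alpha$-IAE exists and can be computed in polynomial time.

*Proof.* Here $\alpha=h(1/2)/h(1/\Delta)=\Delta/2$, and every positive utility is at least $h(1/\Delta)$.

Call an agent *safe* if its resource is mixed and either contains another agent of its color or is in state $(1,1)$. A safe agent has no $\alpha$-improving move. In the first case its share lies in $[\frac2\Delta,1-\frac1\Delta]$, so its utility is at least $2/\Delta=1/\alpha$. In the second case, every $y\in F_\Delta$ satisfies
$$h(y)\le\frac{\Delta-1}{\Delta\Lambda}\le\frac\Delta{4\Lambda}=\alpha h(1/2).$$

**Step 1: Reducing the graph.** Suppose that some resource has at least two neighbors of each color, or exactly one of each color. Assign all its neighbors to it, and delete it together with these agents. Repeat this in the remaining graph as long as possible.

The deleted agents are safe, and no remaining agent is adjacent to a deleted resource. It thus suffices to treat the remaining graph. There, a resource with neighbors of both colors has exactly one neighbor of one color and at least two of the other. We say that the single neighbor *owns* the resource. An *owner* is an agent who owns at least one resource.

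**Step 2: Choosing the profile.** Give each non-owner an arbitrary adjacent resource as its *home*. Then give each owner one of the resources it owns as its home, choosing the home of some non-owner whenever possible.

Form a digraph on the owners, with an arc from $a$ to $a'\ne a$ if $a$ is adjacent to the home of $a'$. Arcs join agents of different colors, so there is a kernel $K$. Call the homes of the members of $K$ *open*. Assign each agent by the first rule that applies:

1. If its home is open, it goes home.
2. If it has an open neighbor, it goes to one.
3. Otherwise it goes home.

Every open resource is occupied by its owner. Every owner outside $K$ has an open neighbor, since $K$ is a kernel. So rule 3 applies only to non-owners.

**Step 3: Verifying stability.** An agent at an open resource that it does not own is safe. Any other agent $a$ either belongs to $K$ or was assigned by rule 3. In both cases it has no open neighbor other than its current resource. For members of $K$, this follows from independence.

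Suppose that $a$ obtains positive utility by moving to $q$. Then $q$ is not open and contains an agent $a'$ of the other color. This agent was assigned by rule 3, so it is a non-owner with home $q$. Since $a$ and $a'$ are neighbors of $q$ with different colors, one of them owns $q$, and it must be $a$. In particular, $a\in K$.

As $a$ owns the home of a non-owner, its own home is also the home of some non-owner. That agent has the other color and is present by rule 1. So $a$ has positive utility, which is at least $h(1/\Delta)$. At $q$ it would be the only agent of its color and would obtain at most $h(1/2)=\alpha h(1/\Delta)$. The move is not $\alpha$-improving. ∎

Combining Lemmas 3.10–3.12 determines the optimal factor.

**Theorem 3.13.** Let $\Delta\ge3$, let $\Lambda\in(0,1)$ and let $p$ be linear. Consider graphs with resource degrees at most $\Delta$.

1. If $\beta\ge\alpha(p,\Delta)$, every instance has a $\beta$-IAE. For rational $\Lambda$, one can be computed in time polynomial in $\Delta$ and the encoding lengths of $G$ and $\Lambda$.
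2. If $1\le\beta<\alpha(p,\Delta)$, some instance has no $\beta$-IAE, and deciding existence is NP-complete.

Among concave utilities, the linear ones are the worst case.

**Corollary 3.14.** For every concave $p$ with peak $\Lambda$, an $\alpha(h,\Delta)$-IAE exists on every graph with resource degrees at most $\Delta$.

*Proof.* The function $u\mapsto p(\Lambda u)$ is increasing and concave on $[0,1]$ and vanishes at $0$. Hence $h(y)\le\alpha h(x)$ implies $p(y)\le\alpha p(x)$. So an $\alpha$-IAE for $h$ is also one for $p$. ∎

# 4 Conclusions & Outlook

For impact-aware agents, we classified the peaks that guarantee stability on forests for every bound $\Delta\ge3$ on the resource degrees. For linear utilities, we also found the optimal approximation factor on arbitrary graphs. For impact-blind agents, the known threshold separates polynomial convergence from NP-completeness, and concave utilities always admit a $2$-approximate equilibrium.

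The impact-blind approximation is the one case in which our bounds on the factor do not match. The best constant valid for all concave utilities lies in $[3/2,2]$. Our proof of the upper bound uses a fixed point and an extremal profile, so it does not give an efficient algorithm. Determining this constant, and computing a constant-factor IBE in polynomial time, remain open.
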